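# Coverage of Conditional Likelihood Ratio Confidence Sets under Discrete Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

When its objective function is minimized over a grid, the conditional likelihood ratio (CLR) test can have zero size and zero local power. A confidence set involves a second discretization: only finitely many values are tested, and typically none is the true coefficient. This paper asks what happens to coverage when one grid serves both purposes. In the Gaussian linear IV model with one endogenous regressor, the two errors offset each other. Keeping every cell with an accepted endpoint gives at least nominal coverage in finite samples, at every instrument strength, with a grid that does not grow with the sample size. This holds for every equiangular grid under homoskedasticity and for every sufficiently fine grid under HAC errors. With exact minimization, the same rule has confidence level zero. With several endogenous regressors the offset fails, and a closed-form adjustment of the significance level restores coverage.

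## 1 Introduction

The conditional likelihood ratio (CLR) test of Moreira (2003) controls size in linear instrumental variable (IV) models however weak the instruments are. With one endogenous regressor and homoskedastic errors it is nearly optimal (Andrews, Moreira, and Stock, 2006). Andrews and Mikusheva (2016) and Moreira and Moreira (2019) extend it to heteroskedastic and autocorrelated (HAC) errors. The statistic then involves the minimum of the non-convex continuously updating GMM (CU–GMM) objective, which Moreira, Newey, and Sharifvaghefi (2026) compute algebraically. Moreira and Sharifvaghefi (2026) study what happens when a grid search is used instead. If the grid is coarse relative to the standard error, the null value is almost always the best grid point, and both size and local power vanish.

Confidence sets raise a further problem, because the test must be inverted. Mikusheva (2010) inverts the homoskedastic CLR test exactly. Moreira and Schlemper (2026) document that grid inversion often misses parts of the confidence set, and they invert the Anderson–Rubin, score, and conditional quasi-likelihood ratio tests exactly under HAC errors. For the CLR test they give polynomial approximations whose coverage error vanishes as the degree grows.

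In this paper, we study the two discretizations together. The researcher tests each point of a grid, minimizes over that same grid, and reports the cells adjacent to accepted points. Does this set cover a coefficient that lies between grid points? One might expect coverage to be only approximate, and to require a mesh small relative to the standard error. We show that neither is so. The best grid point is never rejected, which is the source of the zero size. The same fact protects the untested values next to it.

Under homoskedasticity, a grid with equal angular spacing gives at least nominal coverage whatever its number of points, and keeping less than a full cell is not enough in general. Under HAC errors, coverage is at least nominal once the mesh is below a threshold that depends on neither instrument strength nor sample size. There is no remainder term. To our knowledge, this is the first such guarantee for a set computed from finitely many CLR tests with HAC errors.

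These results concern coverage. They do not say that the grid recovers the exact CLR set, and our HAC threshold is not explicit. Coverage can also fail completely with two or more endogenous regressors. We therefore give a level adjustment that is valid for any number of regressors under a condition that can be checked directly. Its proof uses Hölder's inequality to move a probability bound off a grid, an idea found in Yang, Thompson, and Sklar (2024). They extend bounds for a given test over a bounded parameter region. Here the first-stage coefficient is unbounded, and we offset the loss in the inequality through the conditioning statistic. In a different setting, Chen, Chun, and Barber (2018) show that conformal prediction can be discretized without losing coverage.

Section 2 defines the tests and confidence sets. Section 3 gives the coverage results for one endogenous regressor. Section 4 describes designs in which coverage fails and presents the adjustment. Section 5 concludes. All proofs are in the supplement that follows.

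**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm. $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\bar c$ is the $1-\alpha$ quantile of $\chi^2_k$. Angles are taken modulo $\pi$, and $d(\phi,\psi)\in[0,\pi/2]$ is the distance between them. A dot denotes a derivative with respect to an angle.

## 2 Confidence sets based on the CLR test

### 2.1 Setup and notation

There are $T$ observations, $q$ endogenous regressors, and $k\ge q$ instruments $Z$. The matrix $Y$ collects the outcome and the regressors. As in Moreira and Sharifvaghefi (2026), the moments are Gaussian with known variance.

**Assumption 1 (Gaussian Reduced Form).** *The matrix $R=(Z'Z)^{-1/2}Z'Y$ satisfies $R=\mu\,(\theta^*,I_q)+V$, where $\mathrm{vec}(V)\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is known and positive definite.*

The $k\times q$ matrix $\mu$ is unrestricted. It is of order $\sqrt T$ with strong instruments, so a statement that holds for all $\mu$ holds at all sample sizes.

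Let $X=\Sigma^{-1/2}\mathrm{vec}(R)$ and $J(\theta)=\Sigma^{-1/2}[(\theta,I_q)'\otimes I_k]$. Let $L(\theta)$ be the range of $J(\theta)$, and $\Pi(\theta)$ the orthogonal projection onto it. Then $X\sim\mathcal N(\nu,I)$ with $\nu\in L(\theta^*)$. We write $\Pr_\nu$ for this law and measure instrument strength by $\lambda=\|\nu\|$.

With $b=(1,-\theta')'$, the columns of $\Sigma^{1/2}(b\otimes I_k)$ span $L(\theta)^\perp$. The CU–GMM objective is therefore

$$Q(\theta)=(Rb)'\left[(b'\otimes I_k)\Sigma(b\otimes I_k)\right]^{-1}Rb=\|X-\Pi(\theta)X\|^2. \tag{1}$$

### 2.2 The test and its inversion

Let $\Gamma$ be a deterministic grid of $P\ge2$ hypothesized values. For a search set $\Theta\supseteq\Gamma$ and $\theta\in\Gamma$, put

$$LR(\theta)=Q(\theta)-\inf_{\vartheta\in\Theta}Q(\vartheta).$$

The *approximated* test uses $\Theta=\Gamma$. The *exact* test uses the whole parameter space.

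Write $X=h+S$ with $h=\Pi(\theta)X$. When $\theta^*=\theta$, the vector $S$ is standard normal on $L(\theta)^\perp$ and independent of $h$. The critical value $c_\theta(h)$ is the smallest $c$ such that $\Pr(LR(\theta)>c\mid h)\le\alpha$ under this law. The test accepts $\theta$ when $LR(\theta)\le c_\theta(h)$. Since $0\le LR(\theta)\le\|S\|^2$,

$$0\le c_\theta(h)\le\bar c. \tag{2}$$

In particular, the approximated test accepts every minimizer of $Q$ over $\Gamma$.

When $q=1$, the grid divides the circle $\mathbb R\cup\{\infty\}$ into $P$ closed arcs, which we call cells. We consider three confidence sets:

- $CS$ is the union of the cells with an endpoint accepted by the approximated test.
- $CS^{ex}$ is the union of the cells with an endpoint accepted by the exact test.
- $CS^{+}$ is $CS^{ex}$ together with every cell that contains a global minimizer of $Q$.

## 3 Coverage between grid points

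In this section $q=1$. We measure the width of a cell on a scale determined by $\Sigma$.

**Assumption 2 (Distance from Homoskedasticity).** *There are known positive definite matrices $\Omega$ ($2\times2$) and $\Psi$ ($k\times k$) such that $\Omega\otimes\Psi\preceq\Sigma\preceq\kappa\,\Omega\otimes\Psi$.*

Every $\Sigma$ satisfies this for some $\kappa\ge1$, and homoskedastic errors give $\kappa=1$. Replacing $R$ by $\Psi^{-1/2}R\,\Omega^{-1/2}$ transforms $X$ orthogonally and changes no test. We may thus assume $I\preceq\Sigma\preceq\kappa I$. We label $\theta$ by the angle $\phi$ for which $\Omega^{-1/2}(\theta,1)'$ is proportional to $e(\phi)=(\cos\phi,\sin\phi)'$. Then $L(\phi)$ is the range of

$$K(\phi)=\Sigma^{-1/2}[e(\phi)\otimes I_k].$$

Widths and diameters refer to these angles. A grid is *equiangular* if every cell has width $\pi/P$. In the original units, for some offset $\gamma$, its points are

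$$\theta_j=\frac{\Omega_{12}}{\Omega_{22}}+\frac{\sqrt{\det\Omega}}{\Omega_{22}}\tan\left(\gamma+\frac{j\pi}{P}\right),\qquad j=1,\dots,P.$$

Size control at the grid points does not by itself give coverage between them.

**Proposition 1.** *Suppose Assumption 1 holds, $\Gamma$ is fixed, and $\theta^*\notin\Gamma$. Then $\Pr(CS^{ex}=\emptyset)\to1$ as $\lambda\to\infty$.*

The approximated test behaves differently. With homoskedastic errors and an equiangular grid, symmetry implies that its null rejection probability depends only on $\lambda$. Call this probability $r(\lambda)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\kappa=1$. For every equiangular grid and all $\theta^*$ and $\mu$,*

$$\Pr(\theta^*\notin CS)\le r(\lambda)\le\alpha.$$

*For every other grid, $\Pr(\theta^*\notin CS)\le2\alpha$.*

Moreira and Sharifvaghefi (2026) show that the null rejection probability vanishes with a fixed grid and strong instruments. By Theorem 1, for an equiangular grid this implies that coverage tends to one, uniformly over coefficients on or off the grid.

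A full cell on each side of an accepted point may seem generous. For an equiangular grid and $1/2\le p<1$, let $CS_p$ consist of the angles within $p\pi/P$ of a point accepted by the approximated test.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold with $\kappa=1$. Then*

$$\limsup_{P\to\infty}\ \inf_{\theta^*,\mu}\Pr(\theta^*\in CS_p)\le\Phi\big((2p-1)z_{\alpha/2}\big)+\Phi\big((3-2p)z_{\alpha/2}\big)-1<1-\alpha.$$

Giving each value the decision of its nearest grid point corresponds to $p=1/2$, and the bound is then below one half.

The proof of Theorem 1 uses rotational symmetry and the fact that $Q$ has a single local minimum. Neither survives under HAC errors, where the exact confidence set can have components that lie strictly inside cells. Our main result is that coverage holds nevertheless.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $0<\alpha\le0.15$, and $\omega>0$. There is $\delta_0>0$, depending only on $(k,\kappa,\alpha,\omega)$, with the following property. If $\Gamma$ has diameter at least $\omega$ and $\theta^*$ lies in a cell of width at most $\delta_0$, then for every $\mu$,*

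$$\Pr(\theta^*\in CS)\ge1-\alpha\qquad\text{and}\qquad\Pr(\theta^*\in CS^+)\ge1-\alpha.$$

The spacing of the other cells is arbitrary, so the theorem applies to the usual evenly spaced grids on an interval containing $\theta^*$. Its second part shows that adding the cell of the CU–GMM estimate repairs the failure in Proposition 1. Taking $\omega=\pi/3$ gives a guarantee over the whole line.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $0<\alpha\le0.15$. There is $P_0(k,\kappa,\alpha)$ such that every equiangular grid with $P\ge P_0$ satisfies $\inf_{\theta^*,\mu}\Pr(\theta^*\in CS)\ge1-\alpha$.*

The proof treats strong and weak instruments separately. With strong instruments, a cell is essentially discarded only when the score statistic at the true value exceeds one in absolute value. The normal density is convex in that range. The probability of discarding the cell therefore cannot have an interior maximum above $\alpha$ as the true value crosses the cell, and at the endpoints it is at most $\alpha$. With weak instruments, moving inside a cell of width $\delta$ costs a probability of order $\delta^2$. Requiring both endpoints to be rejected gains a probability of order $\delta$, and the gain dominates.

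Coverage is not obtained by making the set uninformative. If all cells have width at most $\delta$, every accepted point satisfies

$$|\sin(\phi_j-\phi^*)|\le\frac{\kappa\delta}{2}+\frac{\sqrt\kappa\,\big(2\|X-\nu\|+\sqrt{\bar c}\big)}{\lambda}. \tag{3}$$

Thus $CS$ lies within $O_p(\delta+1/\lambda)$ of the true angle.

## 4 Designs that require a level adjustment

### 4.1 Unrestricted variance matrices and several regressors

Both the dependence of $\delta_0$ on $\kappa$ and the restriction to $q=1$ are necessary.

**Proposition 3.** *Suppose Assumption 1 holds. Fix a grid $\Gamma\subset\mathbb R^q$ and any $\theta_i\in\Gamma$. In each case below, there is a sequence of $\mu$, with smallest singular value diverging, along which the approximated test accepts only $\theta_i$ with probability approaching one.*

*(i) $q=1$, $k\ge2$, $\theta^*\notin\Gamma$, and $\Sigma$ is suitably chosen.*

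*(ii) $q\ge2$, $\Sigma$ is arbitrary, and $\theta^*$ is not on a line through two grid points.*

The accepted point can be arbitrarily far from $\theta^*$. For $q\ge2$, consider any non-randomized rule that builds a confidence set from the list of accepted points. To have positive confidence level, it must report almost all of $\mathbb R^q$ whenever that list has one element.

### 4.2 Conditional adjustment of the level

We let the level depend on the conditioning statistic. Consider a cell with vertices $\theta_1,\dots,\theta_N\in\Gamma$.

**Assumption 3 (Cell).** *There are matrices $J_1,\dots,J_N$ of full column rank, with ranges $L(\theta_1),\dots,L(\theta_N)$ and average $\bar J$, such that: (i) for each $\theta$ in the cell, $L(\theta)$ is the range of a convex combination of the $J_j$; and (ii) each $B_j=(J_j-\bar J)(J_j'J_j)^{-1}J_j'$ satisfies $\|B_j\|<1$.*

Since $J(\theta)$ is affine, part (i) holds for every box or simplex with $J_j=J(\theta_j)$. Part (ii) involves only known quantities and holds for all small enough cells in a bounded region. For $q=1$ we may take $J_j=K(\phi_j)$, which also covers unbounded cells and gives $\|B_j\|\le\sqrt\kappa\sin(\delta/2)$. An equiangular grid with $P>\pi\sqrt\kappa/2$ points then satisfies the assumption on the whole line.

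Let $p_j$ be any conditional $p$-value for $\theta_j$, so that $\Pr(p_j\le t\mid\Pi(\theta_j)X)\le t$ when $\theta^*=\theta_j$. The $p$-values of both CLR tests qualify. Define

$$\alpha_j=\alpha\,\det(I-B_jB_j')^{-1/2}\exp\left\{-\tfrac12X'B_j'(I-B_jB_j')^{-1}B_jX\right\}. \tag{4}$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. For every $\theta^*$ in the cell and every $\mu$,*

$$\Pr(p_j\le\alpha_j\text{ for all }j=1,\dots,N)\le\alpha.$$

Discarding only the cells in which every vertex has $p_j\le\alpha_j$ therefore gives coverage of at least $1-\alpha$, for any $q$ and $\Sigma$.

With $q=1$ and homoskedastic errors, (4) reduces to

$$\alpha_j=\alpha\cos^{-k}(\delta/2)\exp\left\{-\tfrac12\tan^2(\delta/2)\,\|\Pi(\theta_j)X\|^2\right\}.$$

With strong instruments and a cell that is $x$ standard errors wide, this is approximately $\alpha e^{-x^2/8}$. A mesh of half a standard error moves a 5% level to about 4.85%.

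In general $\alpha_j\to\alpha$ as the cell shrinks. The adjusted set also stays informative on coarse grids. CLR $p$-values satisfy $p_j\le2^{k/2}e^{-LR(\theta_j)/4}$ by the Chernoff bound for $\chi^2_k$. If $\|B_j\|^2\le1/2$ for all $j$, a retained cell thus has a vertex with

$$LR(\theta_j)\le2k\log2+4\log(1/\alpha)+4\|B_jX\|^2.$$

For $q=1$, the argument for (3) then gives the same rate $O_p(\delta+1/\lambda)$.

## 5 Conclusion

With one endogenous regressor, the feature that makes the approximated CLR test undersized also makes it safe to invert on its own grid. A fixed grid delivers at least nominal coverage at every instrument strength, and refining it further affects only precision. With several regressors, or when an explicit condition is wanted, the adjustment (4) delivers the same guarantee.

Our results assume Gaussian moments, a known variance, exact conditional quantiles, and a grid chosen without looking at $R$. The threshold that our proof of Theorem 2 would yield is very small, and we have not determined the best one. We also do not know whether the factor 2 in Theorem 1 can be removed for arbitrary grids.

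## Supplement

### S-1 Lemmas

Lemmas S-1.2 to S-1.4 assume $q=1$ and $I\preceq\Sigma\preceq\kappa I$. The last two also assume the conditions of Theorem 2, with $\Theta$ equal to $\Gamma$ or to the whole circle. The generic constant $C$ and the constants in $O(\cdot)$ depend only on $(k,\kappa,\alpha,\omega)$.

For $\alpha\le0.15$ we have $z_\alpha>1$. In that case fix $1<z<z_1<z_\alpha$ and $\rho\ge1$, depending only on $(k,\alpha)$, such that

$$z^2\Pr(\chi^2_{2k}>\rho^2)\le(z^2-1)\alpha/2. \tag{S.1}$$

**Lemma S-1.1.** *If $\nu=\sum_jw_j\nu_j$ is a convex combination, then for every event $E$,*

$$\Pr\nolimits_\nu(E)\le\exp\Big\{\tfrac12\sum_jw_j\|\nu_j-\nu\|^2\Big\}\prod_j\Pr\nolimits_{\nu_j}(E)^{w_j}.$$

*Proof.* We have $\sum_jw_j\|x-\nu_j\|^2=\|x-\nu\|^2+\sum_jw_j\|\nu_j-\nu\|^2$. So the density under $\nu$ equals the exponential factor times the weighted geometric mean of the densities under the $\nu_j$. Integrate over $E$ and apply Hölder's inequality. ∎

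**Lemma S-1.2.** *Let $v\in L(\phi)$ and $s\in L(\phi)^\perp$ be unit vectors.*

*(a) The first three derivatives of $\Pi$ have norm at most $C$.*

*(b) Both $\|(I-\Pi(\psi))v\|$ and $\|\Pi(\psi)s\|$ lie between $\kappa^{-1/2}|\sin(\psi-\phi)|$ and $\kappa^{1/2}|\sin(\psi-\phi)|$.*

*(c) At $\phi$, we have $\dot\Pi v\in L(\phi)^\perp$, $\dot\Pi s\in L(\phi)$, $\|\dot\Pi v\|\ge\kappa^{-1/2}$, and $v'\ddot\Pi v=-2\|\dot\Pi v\|^2$.*

*Proof.* (a) We have $\Pi=K(K'K)^{-1}K'$ and $I/\kappa\preceq K'K\preceq I$. All derivatives of $K$ have norm at most one.

(b) Write $v=K(\phi)m$, so that $1\le\|m\|^2\le\kappa$. By (1), $\|(I-\Pi(\psi))v\|^2=\sin^2(\psi-\phi)\,m'W^{-1}m$, where $W=(\dot e(\psi)'\otimes I)\Sigma(\dot e(\psi)\otimes I)$ has eigenvalues in $[1,\kappa]$. Next write $s=\Sigma^{1/2}(\dot e(\phi)\otimes\xi)$, so that $1/\kappa\le\|\xi\|^2\le1$. Then $\|\Pi(\psi)s\|^2=\sin^2(\psi-\phi)\,\xi'[K(\psi)'K(\psi)]^{-1}\xi$. Both claims follow.

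(c) Differentiating $\Pi^2=\Pi$ gives $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$ and $\ddot\Pi=\ddot\Pi\Pi+2\dot\Pi^2+\Pi\ddot\Pi$. These yield the two inclusions and the last identity. The inequality follows from (b) as $\psi\to\phi$. ∎

Let $M(X)=\max_{\psi\in\Theta}\|\Pi(\psi)X\|^2$, which is convex in $X$. Let $G_\phi(h)=\|h\|^2+c_\phi(h)$. By (1), $LR(\phi)=M(X)-\|h\|^2$. Hence $\phi$ is accepted if and only if $M(X)\le G_\phi(h)$.

**Lemma S-1.3.** *Let $\phi\in\Gamma$.*

*(a) The function $c_\phi$ is Lipschitz on $L(\phi)$ with constant $2\sqrt{\bar c}$.*

*(b) The set $A=\{s\in L(\phi)^\perp:M(h+s)\le G_\phi(h)\}$ is closed and convex. It contains the unit ball and lies in the ball of radius $C(1+\|h\|)$.*

*Proof.* (a) Marginals of log-concave functions are log-concave (Prékopa, 1973). As $M$ is convex, $(h,t)\mapsto\Pr(M(h+S)\le t)$ is log-concave. The set on which it is at least $1-\alpha$ is the epigraph of $G_\phi$, so $G_\phi$ is convex. Thus $c_\phi$ is locally Lipschitz and differentiable almost everywhere. Where its gradient $g$ exists, convexity of $G_\phi$ and (2) give $g'v\le\|v\|^2+\bar c$ for all $v\in L(\phi)$. Taking $v=g/2$ gives $\|g\|\le2\sqrt{\bar c}$.

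(b) The set $A$ is closed and convex because $M$ is continuous and convex. If $A$ omitted a point of the unit ball, it would lie in a half-space of probability at most $\Phi(1)<1-\alpha$, which is impossible. Finally, some $\psi\in\Theta$ has $d(\psi,\phi)\ge\omega/2$. For $s\in A$, (2) gives $\|\Pi(\psi)s\|\le2\|h\|+\sqrt{\bar c}$, and Lemma S-1.2(b) bounds $\|s\|$. ∎

For nonzero $h\in L(\phi)$, define the score direction $n_\phi(h)=\dot\Pi(\phi)h/\|\dot\Pi(\phi)h\|\in L(\phi)^\perp$.

**Lemma S-1.4.** *There is a constant $C_0$ such that $\phi\in\Gamma$ is accepted at $X=h+s$ whenever $\|h\|\ge C_0$, $\|s\|\le\rho$, and $|n_\phi(h)'s|\le z_1$.*

*Proof.* Suppose $\phi$ is rejected, and let $\psi$ attain $M(X)$. For $y\in L(\phi)^\perp$ put

$$\ell(y)=\|\Pi(\psi)(h+y)\|^2-\|h\|^2=\ell(0)+2w'y+\|\Pi(\psi)y\|^2,$$

where $w=(I-\Pi(\phi))\Pi(\psi)h$. The statistic at $h+y$ is at least $\ell(y)$, and $\ell(s)>c_\phi(h)\ge0$. Therefore $\Pr(\ell(S)\ge\ell(s))\le\alpha$.

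Since $Q(\psi)<Q(\phi)\le\rho^2$, we have $\|(I-\Pi(\psi))h\|\le2\rho$. By Lemma S-1.2(b), $t=d(\psi,\phi)$ satisfies $0<t\le C/\|h\|$. A Taylor expansion gives $w=\pm t\,\dot\Pi(\phi)h+O(t^2\|h\|)$. For large $\|h\|$ it follows that

$$\|w\|\ge t\|h\|/C,\qquad w/\|w\|=\pm n_\phi(h)+O(1/\|h\|).$$

Also $\|\Pi(\psi)s\|^2\le\kappa t^2\rho^2$. Hence $\ell(S)\ge\ell(s)$ whenever

$$\frac{w'S}{\|w\|}\ge\frac{w's}{\|w\|}+\frac{\kappa t^2\rho^2}{2\|w\|}.$$

The left side is standard normal. The right side is at most $z_1+C/\|h\|$, which is below $z_\alpha$ for large $\|h\|$. This event has probability above $\alpha$, a contradiction. ∎

### S-2 Proofs of the results in the text

**Proof of Proposition 1.** By Lemma S-1.2(b), $Q(\theta_j)$ diverges in probability at every grid point. Meanwhile $\inf Q\le Q(\theta^*)\sim\chi^2_k$. By (2), every grid point is rejected with probability approaching one. ∎

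**Proof of Theorem 1.** Here $\Sigma=I$ and $R=m\,e(\phi^*)'+V$ with $\|m\|=\lambda$. Let $l=(l_1,l_2)$ be the eigenvalues of $R'R$, with $l_1>l_2$ almost surely, and let $e(\hat\phi)$ be the leading eigenvector. Then

$$Q(\phi)=l_2+(l_1-l_2)\sin^2(\phi-\hat\phi),\qquad\|Re(\phi)\|^2=l_1+l_2-Q(\phi). \tag{S.2}$$

The tests are unchanged when $R$ is multiplied on the left by an orthogonal matrix. They thus depend only on $(l,\hat\phi)$.

When $m=0$, $\hat\phi$ is uniform and independent of $l$. Relative to this case, the likelihood ratio of $(l,\hat\phi)$ is obtained by averaging that of $R$ over the orthogonal group. It equals

$$e^{-\lambda^2/2}\,\mathbb E_U\cosh\big(\lambda\|Re(\phi^*)\|U\big),$$

where $U$ is a coordinate of a uniform unit vector in $\mathbb R^k$. By (S.2), this has the form $f(l,d(\hat\phi,\phi^*))$, with $f$ non-increasing in its second argument and not otherwise dependent on $\phi^*$.

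Rotate so that the cell containing $\phi^*$ is $[0,\delta]$. Let $E_0$ and $E_\delta$ be the events that its endpoints are rejected. In this proof, subscripts on $\Pr$ denote the true angle, with $m$ fixed.

If $\hat\phi\in[0,\delta]$, then by (S.2) an endpoint minimizes $Q$ over $\Gamma$ and is accepted. If $\hat\phi\in(\delta,(\pi+\delta)/2]$, then $d(\hat\phi,\phi^*)\ge d(\hat\phi,\delta)$. If $\hat\phi\in((\pi+\delta)/2,\pi)$, then $d(\hat\phi,\phi^*)\ge d(\hat\phi,0)$. Monotonicity of $f$ gives

$$\Pr\nolimits_{\phi^*}(E_0\cap E_\delta)\le\Pr\nolimits_\delta\big(E_\delta,\ \hat\phi-\delta\in(0,\pi/2)\big)+\Pr\nolimits_0\big(E_0,\ \hat\phi\in(\pi/2,\pi)\big).$$

Each term is at most $\alpha$, which proves the bound $2\alpha$.

If the grid is equiangular, rotation by $\delta$ maps it onto itself. The first term then equals $\Pr_0(E_0,\ \hat\phi\in(0,\pi/2))$, and the two terms add up to $\Pr_0(E_0)=r(\lambda)$. ∎

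**Proof of Proposition 2.** Let $\delta=\pi/P\to0$. Fix $x>2z_{\alpha/2}$ and $0<t<1-p$. Take $\lambda=x/\delta$ and $\phi^*=\phi_j+t\delta$ for a grid point $\phi_j$. Then $\phi^*\in CS_p$ if and only if $\phi_j$ is accepted.

At any angle $\phi$, identify $h$ with $Re(\phi)$ and $S$ with $R\dot e(\phi)$. When $\|h\|>\|S\|$,

$$\hat\phi-\phi=\tfrac12\arctan\frac{2h'S}{\|h\|^2-\|S\|^2}.$$

So if $S$ is standard normal and $\delta\|h\|\to x$, then $(\hat\phi-\phi)/\delta$ converges in law to $\mathcal N(0,x^{-2})$.

By (S.2), $LR(\phi_j)>0$ exactly when $d(\hat\phi,\phi_j)>\delta/2$. At $\phi_j$ we have $\delta\|h\|\to x$ in probability. The conditional null probability of $LR(\phi_j)>0$ therefore converges in probability to $2\Phi(-x/2)<\alpha$. Thus the critical value is zero with probability approaching one.

Applying the same limit at $\phi=\phi^*$, coverage tends to $\Pr(|\mathcal N(tx,1)|\le x/2)$. Let $x\downarrow2z_{\alpha/2}$ and $t\uparrow1-p$. The limit is the stated bound. It is below $1-\alpha$ because it is the standard normal probability of an off-center interval of length $2z_{\alpha/2}$. ∎

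**Proof of Theorem 2.** Let the cell be $[\phi_1,\phi_2]$, with width $\delta$, and let $E_j$ be the event that $\phi_j$ is rejected. Let $E\subseteq E_1\cap E_2$ be the event that both endpoints are rejected and the cell contains no minimizer of $Q$ over $\Theta$. Non-coverage implies $E$, both for $CS$ (with $\Theta=\Gamma$) and for $CS^+$ (with $\Theta$ the circle). It suffices to show $\Pr_\nu(E)\le\alpha$ for every $\phi^*$ in the cell and every $\nu\in L(\phi^*)$.

*Step 1: With strong instruments, $E$ requires a large score.* Put $\varepsilon=X-\nu$, $\sigma=\|\dot\Pi(\phi^*)\nu\|$, and $\zeta=n_{\phi^*}(\nu)'\varepsilon$. Note that $\lambda/\sqrt\kappa\le\sigma\le C\lambda$. We show that there are positive constants $\delta_1$ and $\lambda_1$ such that, for $\delta\le\delta_1$ and $\lambda\ge\lambda_1$,

$$E\cap\{\|\varepsilon\|\le\rho\}\subseteq\{|\zeta|>z\}. \tag{S.3}$$

Suppose $\|\varepsilon\|\le\rho$ and $|\zeta|\le z$. Since $Q(\psi)=\|X\|^2-X'\Pi(\psi)X$, Lemma S-1.2(a) and (c) give, for $\lambda\ge1$,

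$$\dot Q(\phi^*)=-2\sigma\zeta+O(1),\qquad\ddot Q(\psi)=2\sigma^2+O\big(\lambda^2|\psi-\phi^*|+\lambda\big).$$

So there is a constant $\eta\in(0,\pi/4)$ such that, for large $\lambda$, $\ddot Q\ge\sigma^2$ on $H=[\phi^*-\eta,\phi^*+\eta]$.

Take $\delta_1=\sin\eta/(2\kappa)$, so that the cell lies in $H$. By Lemma S-1.2(b), $Q^{1/2}\ge\kappa^{-1/2}\lambda\sin\eta-\rho$ outside $H$, while $Q^{1/2}\le\kappa^{1/2}\lambda\delta+\rho$ on the cell. For large $\lambda$, $Q$ is thus smaller throughout the cell than anywhere outside $H$.

Suppose $\dot Q$ vanishes somewhere in the cell. Then, within $H$, $Q$ increases away from the cell. As both endpoints belong to $\Theta$, the cell contains a minimizer over $\Theta$, and $E$ fails.

Otherwise $\dot Q$ has constant sign on the cell. Suppose it is negative; the other case is symmetric, with $\phi_1$ in place of $\phi_2$. Then

$$\dot Q(\phi^*)+\sigma^2(\phi_2-\phi^*)\le\dot Q(\phi_2)<0.$$

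Hence $\phi_2-\phi^*=O(1/\lambda)$ and $|\dot Q(\phi_2)|\le2\sigma z+O(1)$.

Decompose $X=h+s$ at $\phi_2$. We have $\|s\|^2=Q(\phi_2)\le Q(\phi^*)\le\rho^2$, so $\|h-\nu\|\le2\rho$ and $\|\dot\Pi(\phi_2)h\|=\sigma+O(1)$. By Lemma S-1.2(c), $\dot Q(\phi_2)=-2s'\dot\Pi(\phi_2)h$. Therefore $|n_{\phi_2}(h)'s|\le z+O(1/\lambda)$. For large $\lambda$, Lemma S-1.4 shows that $\phi_2$ is accepted. This proves (S.3).

*Step 2: Coverage with strong instruments.* We transport $\nu$ across the cell as in Kato (1950), by solving $\dot\nu(\psi)=\dot\Pi(\psi)\nu(\psi)$ with $\nu(\phi^*)=\nu$. The residual $y=(I-\Pi)\nu(\psi)$ solves $\dot y=-\Pi\dot\Pi y$ and vanishes at $\phi^*$, so it is identically zero. Thus $\nu(\psi)\in L(\psi)$. By Lemma S-1.2, $\|\nu(\psi)\|=\lambda$ and $\|\ddot\nu(\psi)\|\le C\lambda$.

Let $u(\psi)=\Pr_{\nu(\psi)}(E)$. The tests have level $\alpha$, so $u(\phi_1)\le\alpha$ and $u(\phi_2)\le\alpha$. Suppose $u$ exceeds $\alpha$ somewhere in the cell. It then has an interior maximum at which $u>\alpha$ and $\ddot u\le0$.

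Define $\varepsilon$, $\sigma$, and $\zeta$ at this point, and let $\delta\le\delta_1$ and $\lambda\ge\lambda_1$. Differentiate the normal density twice, and then use (S.3) and (S.1):

$$\begin{aligned}
\ddot u&=\mathbb E\left[1_E\{\sigma^2(\zeta^2-1)+\ddot\nu'\varepsilon\}\right]\\
&\ge\sigma^2\left\{(z^2-1)u-z^2\Pr(\|\varepsilon\|>\rho)\right\}-C\lambda\\
&\ge\frac{(z^2-1)\alpha}{2\kappa}\lambda^2-C\lambda.
\end{aligned}$$

This is positive for large $\lambda$, a contradiction. Hence there is a constant $\lambda_0$ such that $\Pr_\nu(E)\le\alpha$ whenever $\delta\le\delta_1$ and $\lambda\ge\lambda_0$.

*Step 3: The endpoint tests disagree on a set of volume at least $\delta/C$.* Write $\Pi_j$, $G_j$, and $c_j$ for the objects at $\phi_j$. Put $\Lambda=\kappa\sqrt{\bar c}+2\sqrt\kappa$. Take $h\in L(\phi_1)$ with $\Lambda\le\|h\|\le\Lambda+1$, and let $n=n_{\phi_1}(h)$. Take $s_0\in L(\phi_1)^\perp$ with $s_0\perp n$ and $\|s_0\|\le1/2$. Consider the line $X(t)=h+s_0+tn$.

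By Lemma S-1.3(b), $\phi_1$ is accepted exactly for $t$ in an interval $[t_-,t_+]$ with $t_+-t_-\ge1$ and $|t_\pm|\le C$. By continuity,

$$M(X(t_-))=M(X(t_+))=G_1(h). \tag{S.4}$$

On this interval, Lemma S-1.2 gives

$$\frac{d}{dt}\|\Pi_2X(t)\|^2=2n'\Pi_2h+2(\Pi_2n)'\Pi_2(s_0+tn)=2\delta\|\dot\Pi(\phi_1)h\|+O(\delta^2).$$

By Lemmas S-1.2(b) and S-1.3(a), $t\mapsto c_2(\Pi_2X(t))$ is Lipschitz with constant $2\delta\sqrt{\kappa\bar c}$. For small $\delta$, the function $G_2(\Pi_2X(t))$ therefore increases on $[t_-,t_+]$ with slope at least

$$2\delta\Lambda/\sqrt\kappa-2\delta\sqrt{\kappa\bar c}-C\delta^2=4\delta-C\delta^2\ge2\delta.$$

Let $F(t)=G_2(\Pi_2X(t))-M(X(t))$, so that $\phi_2$ is accepted exactly when $F(t)\ge0$. By (S.4), $F(t_+)-F(t_-)\ge2\delta$. Moreover, $F$ is Lipschitz on $[t_-,t_++1]$ with a constant $C\ge1$. At least one of two cases holds:

- If $F(t_+)\ge\delta$, then on $(t_+,t_++\delta/C)$ the point $\phi_2$ is accepted and $\phi_1$ is rejected.
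- If $F(t_-)\le-\delta$, then on $(t_-,t_-+\delta/C)$ the point $\phi_1$ is accepted and $\phi_2$ is rejected.

Integrate over $s_0$ (which is zero if $k=1$) and then over $h$. By Fubini's theorem, the symmetric difference $E_1\triangle E_2$ has Lebesgue measure at least $\delta/C$ inside the ball $\{\|X\|\le C\}$.

*Step 4: Coverage with weak instruments.* Let $\lambda\le\lambda_0$, and write $\nu=K(\phi^*)m$ with $\|m\|\le\sqrt\kappa\lambda_0$. For small $\delta$, there are $w\in[0,1]$ and $\tau\in[1,2]$ such that $e(\phi^*)=\tau[(1-w)e(\phi_1)+we(\phi_2)]$. Put $\nu_j=\tau K(\phi_j)m\in L(\phi_j)$. Then

$$\nu=(1-w)\nu_1+w\nu_2,\qquad\|\nu_j\|\le C,\qquad\|\nu_1-\nu_2\|\le C\delta.$$

Let $g_1=\Pr_{\nu_1}(E_1\setminus E_2)$ and $g_2=\Pr_{\nu_2}(E_2\setminus E_1)$. Both densities are bounded below by a positive constant on the ball in Step 3, so $g_1+g_2\ge\delta/C$. Since the tests have level $\alpha$,

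$$\Pr\nolimits_{\nu_j}(E)\le\alpha-g_j\le\alpha e^{-g_j}.$$

Lemma S-1.1 now gives

$$\begin{aligned}
\Pr\nolimits_\nu(E)&\le\alpha\exp\left\{\tfrac12w(1-w)\|\nu_1-\nu_2\|^2-(1-w)g_1-wg_2\right\}\\
&\le\alpha\exp\left\{w(1-w)\,(C\delta^2-\delta/C)\right\}.
\end{aligned}$$

This is at most $\alpha$ for all $\delta$ up to a positive constant $\delta_0\le\delta_1$. Together with Step 2, this proves the theorem. ∎

**Proof of (3).** Some grid point is within $\delta/2$ of $\phi^*$. For an accepted $\phi_j$, Lemma S-1.2(b) and (2) give

$$\kappa^{-1/2}\lambda|\sin(\phi_j-\phi^*)|-\|X-\nu\|\le Q(\phi_j)^{1/2}\le\kappa^{1/2}\lambda\delta/2+\|X-\nu\|+\sqrt{\bar c}.$$

Rearranging gives (3). ∎

**Proof of Proposition 3.** Suppose $\nu_0\in L(\theta^*)$ is strictly closer to $L(\theta_i)$ than to $L(\theta_j)$ for every other grid point $\theta_j$. Along $\nu=t\nu_0$ with $t\to\infty$, each difference $Q(\theta_j)-Q(\theta_i)$ diverges in probability. By (2), only $\theta_i$ is accepted, with probability approaching one. It remains to find such a $\nu_0$ whose first-stage matrix $\mu_0$ has full rank.

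(i) Let $a(\theta)=(\theta,1)'$, and let $u_1,u_2\in\mathbb R^k$ be orthonormal. Put

$$v=a(\theta^*)\otimes u_1-a(\theta_i)\otimes u_2,\qquad\Sigma=I+\beta vv',\qquad\mu_0=u_1.$$

The distance from $\nu_0$ to $L(\theta_i)$ is at most $\|\Sigma^{-1/2}v\|$, which tends to zero as $\beta\to\infty$.

For $j\ne i$ and every $\beta\ge0$, the distance from $\nu_0$ to $L(\theta_j)$ is at least the distance from $a(\theta^*)\otimes u_1$ to the subspace $a(\theta_j)\otimes\mathbb R^k+\mathbb Rv$. If the latter were zero, multiplying by $(1,-\theta_j)\otimes I_k$ would give, for some scalar $\tau$,

$$(\theta^*-\theta_j)u_1=\tau\left[(\theta^*-\theta_j)u_1-(\theta_i-\theta_j)u_2\right].$$

This is impossible, since $\theta_j$ differs from both $\theta^*$ and $\theta_i$. Any large enough $\beta$ therefore works.

(ii) Choose $\mu_0$ with kernel spanned by $\theta^*-\theta_i$. By (1), $\nu_0\in L(\theta_j)$ if and only if $\mu_0(\theta^*-\theta_j)=0$, and this holds only for $j=i$. A small perturbation gives $\mu_0$ full rank and preserves the strict inequalities. ∎

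**Proof of Theorem 3.** By Assumption 3(i), $\nu=\sum_jw_j\nu_j$ for convex weights $w_j$, where $\nu_j=J_jm$ for a common vector $m$. Let $E$ be the event in the theorem.

The level $\alpha_j$ is a function of $\Pi(\theta_j)X$, because $B_j=B_j\Pi(\theta_j)$. Conditioning on this statistic gives $\Pr_{\nu_j}(E)\le\mathbb E_{\nu_j}[\alpha_j]$.

Under $\nu_j$, we have $B_jX\sim\mathcal N(\nu_j-\bar Jm,\ B_jB_j')$. By (4), $\alpha_j/\alpha$ is $(2\pi)^{k(q+1)/2}$ times the $\mathcal N(0,I-B_jB_j')$ density evaluated at $B_jX$. The two variances add up to $I$, so convolution gives

$$\mathbb E_{\nu_j}[\alpha_j]=\alpha\exp\left\{-\tfrac12\|\nu_j-\bar Jm\|^2\right\}.$$

By Lemma S-1.1,

$$\Pr\nolimits_\nu(E)\le\alpha\exp\Big\{\tfrac12\sum_jw_j\|\nu_j-\nu\|^2-\tfrac12\sum_jw_j\|\nu_j-\bar Jm\|^2\Big\}=\alpha\exp\left\{-\tfrac12\|\nu-\bar Jm\|^2\right\}\le\alpha.\qquad∎$$

## References

Andrews, D. W. K., M. J. Moreira, and J. H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74, 715–752.

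Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. *Econometrica* 84, 1571–1612.

Chen, W., K.-J. Chun, and R. F. Barber (2018). Discretized conformal prediction for efficient distribution-free inference. *Stat* 7, e173.

Kato, T. (1950). On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan* 5, 435–439.

Mikusheva, A. (2010). Robust confidence sets in the presence of weak instruments. *Journal of Econometrics* 157, 236–247.

Moreira, H. and M. J. Moreira (2019). Optimal two-sided tests for instrumental variables regression with heteroskedastic and autocorrelated errors. *Journal of Econometrics* 213, 398–433.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Moreira, M. J., W. K. Newey, and M. Sharifvaghefi (2026). An algebraic approach to continuously updating GMM: Estimation and inference. arXiv:2609.36445.

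Moreira, M. J. and G. Schlemper (2026). Confidence sets under weak identification: Theory and practice. arXiv:2604.04279.

Moreira, M. J. and M. Sharifvaghefi (2026). Properties of the conditional likelihood ratio test under discrete approximation. arXiv:2607.04380.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34, 335–343.

Yang, J., T. B. Thompson, and M. Sklar (2024). Guarantees for comprehensive simulation assessment of statistical methods. arXiv:2212.10042.
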